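\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\M{\mathcal{M}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{The computational cost of contraction in low rank VAR estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alquier, Bertin, Doukhan and Garnier estimate the transition matrix of a vector auto-regression (VAR) by minimizing the empirical risk over matrices of rank at most $r$ and operator norm at most $\rho<1$. We ask whether this estimator can be computed for the quadratic loss. With either constraint alone, it can. We prove that with both the problem is NP-hard, even if the rank, the norm and the risk may each be exceeded by a small constant factor $1+\delta$, and even if the design is almost orthogonal. On the other hand, a semidefinite program followed by a rounding step gives, for every sample, a matrix of norm at most $\rho$ and rank at most $\lceil 5r/4\rceil$ that fits at least as well as the estimator. This rank is optimal for the relaxation, for every $r\geq 2$. Every local minimizer at rank $k\geq 5r/2+1$ also fits at least as well, whereas rank $(1+\delta)r$ is not enough. These guarantees involve no condition number. They yield computable contractive predictors that satisfy oracle inequalities with leading constant one.
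\end{abstract}

\section{Introduction}

Forecasting a large panel of time series with a linear recursion raises two difficulties. The number of coefficients is quadratic in the number of series, and the fitted recursion may be explosive. A rank constraint is a classical answer to the first one, in econometrics \citep{VRW86}, in high-dimensional statistics \citep{NW11} and in model reduction \citep{HH22}. A bound on the operator norm is a classical answer to the second one in system identification \citep{LB02}.

Each of these constraints is easy to handle under the quadratic loss. With the rank constraint alone we have reduced-rank regression, which is solved by a singular value decomposition \citep{An51,Iz75}, also after adding a ridge penalty \citep{MZ11}. With the norm constraint alone the problem is convex.

\citet{ABDG20} impose both. They consider the $\R^M$-valued process
\begin{equation}\label{var}
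X_t=AX_{t-1}+\xi_t
\end{equation}
and prove prediction bounds for the empirical risk minimizer $\hat A_r$ over matrices of rank at most $r$ and norm at most $\rho<1$. The norm bound enters their proofs, and it makes the fitted process stationary and geometrically weakly dependent. To compute $\hat A_r$ they alternate between two factors. In their Remark~3.1 they note that this method has no guarantee in their setting, and they point to \citet{GJZ17} as a reason to expect the non-convexity to be harmless. Whether $\hat A_r$ can in fact be computed does not seem to have been studied. We show that it cannot, unless $\mathrm{P}=\mathrm{NP}$, and that one quarter more rank removes the obstacle.

Let us describe the closest earlier results. \citet{RS25} give a closed-form stable reduced-rank VAR estimator, but it does not minimize the empirical risk over a prescribed class. Low-rank approximation is NP-hard with arbitrary entrywise weights \citep{GG11}, and so is general quadratic optimization over subspaces \citep{LLY24}. These results do not apply to the ordinary least squares criterion, which has much more structure. On the positive side, it is known that extra rank helps to minimize a general strongly convex criterion with condition number $\kappa$. The rank has to be multiplied by a factor of order $\kappa$ for the thresholding algorithms of \citet{LB20}, and of order $\kappa^2$ in the analysis of local minima by \citet{Z22}. Neither result allows an operator norm constraint. Moreover $\kappa$ is large for strongly correlated series, and infinite when there are fewer observations than series. Finally, semidefinite relaxations of reduced-rank regression are developed by \citet{BCP23} and \citet{CP26}, and ours belongs to that family. The rank bounds of \citet{Ba95}, \citet{Pa98} and \citet{LX23} for such programs depend on the number of linear constraints, which here would grow with $M$.

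More precisely, we compare a matrix of norm at most $\rho$ and rank at most $k$ with $\hat A_r$. We obtain the following picture, where $\delta>0$ does not depend on $r$, $M$ or the sample size.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Fitting at least as well as $\hat A_r$ & fails for & holds for every sample if\\
\hline
in polynomial time & $k\leq(1+\delta)r$, unless $\mathrm{P}=\mathrm{NP}$ & $k\geq 5r/4$\\
at every local minimizer & some $k\geq(1+\delta)r$ & $k\geq 5r/2+1$\\
\hline
\end{tabular}
\end{center}

Section~\ref{s2} states the optimization problem and recalls its easy cases. Section~\ref{s3} contains the main results, and Section~\ref{s4} their consequences for prediction and rank selection. After a conclusion in Section~\ref{s5}, all the proofs are gathered in Section~\ref{s6}.

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. A contraction is a matrix with $\|Q\|\leq1$. The Frobenius and nuclear norms are $\|Q\|_F$ and $\|Q\|_{S_1}$, and we put $\langle P,Q\rangle=\tr(P^TQ)$ and $[P,Q]=PQ-QP$. The semidefinite order is $\preceq$, and all projectors are orthogonal. For real $\rho,r>0$,
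$$\M(\rho,r)=\{Q\in\R^{M\times M}:\ \rank(Q)\leq r,\ \|Q\|\leq\rho\}.$$

\section{Least squares over low rank contractions}\label{s2}

Fix $\rho\in(0,1)$. Unless stated otherwise, the sample $X_1,\dots,X_n\in\R^M$ is arbitrary.

\begin{dfn}[Fixed-rank estimator]
The empirical risk of $Q$ is
$$R_n(Q)=\frac1{n-1}\sum_{t=2}^n\|X_t-QX_{t-1}\|^2,$$
and $\hat A_r$ is a minimizer of $R_n$ on $\M(\rho,r)$. When the sample comes from a stationary process, the risk is $R(Q)=\E\|X_t-QX_{t-1}\|^2$.
\end{dfn}

It is convenient to scale the norm bound to one. Put
\begin{equation}\label{GC}
G=\sum_{t=2}^nX_{t-1}X_{t-1}^T,\qquad C=\frac1\rho\sum_{t=2}^nX_tX_{t-1}^T,\qquad g(Q)=2\langle C,Q\rangle-\langle G,Q^TQ\rangle.
\end{equation}
We call $g$ the gain, since
$$R_n(\rho Q)=R_n(0)-\frac{\rho^2}{n-1}\,g(Q).$$
Computing $\hat A_r$ amounts to maximizing $g$ on $\M(1,r)$. We denote the maximum by $g_r$.

When $G$ is invertible, let $\hat A_{\rm LS}=\rho CG^{-1}$ be the unconstrained least squares estimator. There are two cases in which $\hat A_r$ is explicit.
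\begin{itemize}
\item If $G$ is a multiple of $I$, one keeps the $r$ largest singular values of $\hat A_{\rm LS}$ and clips them at $\rho$.
\item If $\|\hat A_{\rm LS}\|\leq\rho$, the norm constraint can be ignored. Indeed, the reduced-rank regression estimator has the form $\Pi\hat A_{\rm LS}$ with $\Pi$ a projector.
\end{itemize}
The second case eventually occurs in model~\eqref{var} with non-degenerate noise, if $\|A\|<\rho$ and $n\to\infty$ with $M$ fixed. So the question arises for short samples, for ill-conditioned designs, and when the chosen $\rho$ does not exceed $\|A\|$.

\section{Hardness, relaxation and local minima}\label{s3}

The problem is already hard in every neighborhood of the two explicit cases.

\begin{thm}\label{hard}
Let $\rho\in(0,1)$ be rational and let $\varepsilon>0$. There is $\delta>0$ such that the following task is NP-hard. Given $r$ and $X_1,\dots,X_n\in\mathbb{Q}^M$ with
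\begin{equation}\label{near}
\|G\|\,\|G^{-1}\|\leq1+\varepsilon,\qquad \|\hat A_{\rm LS}-\rho I\|\leq\varepsilon,
\end{equation}
find $Q\in\M((1+\delta)\rho,(1+\delta)r)$ such that $R_n(Q)\leq(1+\delta)R_n(\hat A_r)$.
\end{thm}

The obstacle persists for Gaussian data, and for estimators that are not based on the empirical risk.

\begin{cor}\label{learn}
Let $\rho,\varepsilon$ be as above. Consider the stationary Gaussian processes~\eqref{var} with $\|A\|<1$, $\|A-\rho I\|\leq\varepsilon$ and $\|\E X_tX_t^T-I\|\leq\varepsilon$. Unless $\mathrm{NP}=\mathrm{RP}$, there is $\delta>0$ for which no randomized algorithm does the following. For each such process and each $r$, it reads observations and computes in time polynomial in $M$, and with probability at least $2/3$ it returns
$$Q\in\M((1+\delta)\rho,(1+\delta)r)\quad\text{with}\quad R(Q)\leq(1+\delta)\min_{\M(\rho,r)}R.$$
\end{cor}

\begin{rmk}
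The hard processes are small perturbations of $M$ independent AR(1) series with coefficient $\rho$. Their transition matrices have full rank and norm slightly larger than $\rho$. Thus the corollary concerns oracle inequalities for a misspecified class. For the same reason, there is no conflict with \citet{GJZ17}, whose target matrix has low rank.
\end{rmk}

We now turn to what can be computed.

\begin{dfn}[Relaxation]
Let $\mathcal{W}_r$ be the set of $2M\times2M$ matrices
$$W=\begin{pmatrix}W_1&W_{12}\\W_{12}^T&W_2\end{pmatrix}\succeq0\quad\text{with}\quad W_i\preceq I,\quad\tr W_i\leq r\quad(i=1,2).$$
Put $h(W)=2\langle C,W_{12}\rangle-\langle G,W_2\rangle$ and $h_r=\max_{\mathcal{W}_r}h$.
\end{dfn}

Any $Q\in\M(1,r)$ gives a point of $\mathcal W_r$ with $h(W)=g(Q)$: take for $W_1$ the projector on the range of $Q$, and take $W_{12}=Q$ and $W_2=Q^TQ$. Hence $g_r\leq h_r$.

\begin{thm}\label{round}
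For any sample and any $W\in\mathcal{W}_r$, one can compute with $O(M)$ spectral decompositions and matrix products
\begin{itemize}
\item[(i)] a matrix $Q\in\M(1,\lceil5r/4\rceil)$ with $g(Q)\geq h(W)$, which has rank at most one if $r=1$;
\item[(ii)] a matrix $Q'\in\M(1,r)$ with $g(Q')\geq\frac45h(W)$.
\end{itemize}
\end{thm}

\begin{dfn}[Rounded estimator]
We put $\tilde A_r=\rho Q$, where $Q$ is given by Theorem~\ref{round}(i) applied to a maximizer of $h$ on $\mathcal{W}_r$.
\end{dfn}

Thus, for every sample,
\begin{equation}\label{dom}
\|\tilde A_r\|\leq\rho,\qquad\rank(\tilde A_r)\leq\lceil5r/4\rceil,\qquad R_n(\tilde A_r)\leq R_n(\hat A_r).
\end{equation}
If the rank may not be exceeded, part (ii) gives a matrix that explains at least four fifths of the variance explained by $\hat A_r$.

\begin{rmk}
The set $\mathcal{W}_r$ is bounded and has an explicit interior point, so $h$ can be maximized to any additive accuracy in polynomial time. The rounding accepts any feasible point, so the same accuracy holds in~\eqref{dom}. We count spectral decompositions as exact operations, as one does for the classical reduced-rank formula.
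\end{rmk}

The rank in (i) is exactly the one that the relaxation requires.

\begin{prop}\label{tight}
For every $r\geq2$ there is a sample for which $h_r>g_{\lceil5r/4\rceil-1}$.
\end{prop}

For very large $M$, a local search is cheaper than a semidefinite program. The next result says how much extra rank makes its outcome reliable.

\begin{thm}\label{local}
\begin{itemize}
\item[(i)] Let $5r/2+1\leq k\leq M$. For any sample, every local minimizer $Q$ of $R_n$ on $\M(\rho,k)$ satisfies $R_n(Q)\leq R_n(\hat A_r)$.
\item[(ii)] Let $\rho,\varepsilon$ be as in Theorem~\ref{hard}. There is $\delta>0$ such that, for arbitrarily large $r$, there are a sample satisfying~\eqref{near}, an integer $k\geq(1+\delta)r$ and a local minimizer $Q$ of $R_n$ on $\M(\rho,k)$ with $R_n(Q)>R_n(\hat A_r)$.
\end{itemize}
\end{thm}

\begin{rmk}
The proof of (i) also covers the local minimizers of $(U,V)\mapsto R_n(\rho UV^T)$, where $U$ has $k$ orthonormal columns and $V$ is a contraction. We make no claim on the time that a given local method needs to reach such a point.
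\end{rmk}

\section{Prediction and rank selection}\label{s4}

Inequality~\eqref{dom} is all that the usual analysis of an empirical risk minimizer needs. We illustrate this in a Gaussian setting.

\begin{ass}\label{gauss}
The process $(X_t)$ is stationary, centered and Gaussian, and the covariance matrix of the stacked vector $(X_1,\dots,X_n)$ has operator norm at most $\mathcal V$.
\end{ass}

In model~\eqref{var} with $\xi_t\sim\mathcal N(0,\Sigma)$ and $\|A\|<1$, one may take $\mathcal V=\|\Sigma\|/(1-\|A\|)^2$. We do not assume that $A\in\M(\rho,r)$. For $\eta\in(0,1)$ put
$$y=5M+\log(4/\eta),\qquad\Delta_n=4\mathcal V\left(\sqrt{\frac y{n-1}}+\frac y{n-1}\right).$$

\begin{dfn}[Rank-penalized rounded estimator]
We put $\tilde A=\tilde A_{\tilde r}$, where $\tilde r$ minimizes $R_n(\tilde A_r)+6r\Delta_n$ over $1\leq r\leq M$.
\end{dfn}

\begin{thm}\label{oracle}
Under Assumption~\ref{gauss}, with probability at least $1-\eta$, for all $1\leq r\leq M$,
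$$\max\{R(\tilde A_r),R(\tilde A)\}\leq\min_{\M(\rho,r)}R+9r\Delta_n.$$
\end{thm}

For $n\geq M$ and fixed $\mathcal V,\eta$, the remainder is of order $r\sqrt{M/n}$. This is no larger than the order $\sqrt{rM^2\log(n)/n}$ that \citet{ABDG20} obtain for the exact minimizer under a Lipschitz loss. We do not claim that it is optimal. The point is that the guarantee which Corollary~\ref{learn} rules out at rank $(1+\delta)r$ is met in polynomial time at rank $\lceil5r/4\rceil$.

\section{Conclusion}\label{s5}

Low rank and contraction are each tractable constraints for least squares, and together they make it NP-hard. The difficulty disappears after a constant-factor increase of the rank, whatever the conditioning of the data, and such an increase is necessary.

The best factor for polynomial-time algorithms lies in $(1,5/4]$, and the best asymptotic factor for local minimizers lies in $(1,5/2]$. We do not know either value. Proposition~\ref{tight} only concerns our relaxation, and the constant $\delta$ given by our reduction is very small. Our positive results also use that the loss and the contraction are measured in the same Euclidean metric. The Gaussian likelihood with a general noise covariance would need another argument.

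\section{Proofs}\label{s6}

\subsection{Preliminaries}

For matrices $U,V$ with the same number of columns, put
$$h(U,V)=2\tr(U^TCV)-\tr(V^TGV).$$
This is $h(W)$ for $W=\binom UV\binom UV^T$. If $U$ is a contraction then $g(UV^T)\geq h(U,V)$, with equality when $U$ has orthonormal columns.

We use three published results. For a graph on $\nu$ vertices with maximum degree three and for $s\in\{-1,1\}^\nu$, let
$$\mu(s)=\frac8\nu\,\#\{\text{edges }uv:\ s_u=s_v\}\in[0,12].$$
\begin{itemize}
\item[(F1)] \emph{Hardness of Max-Cut in degree three} \citep{BK99}. There are constants $0\leq\mu_0<\mu_1\leq12$ such that it is NP-hard to distinguish graphs with $\min\mu\leq\mu_0$ from graphs with $\min\mu\geq\mu_1$.
\item[(F2)] \emph{Expansion of $\mathrm{SL}_2(\F_p)$}, a consequence of Selberg's theorem \citep[Section~4.4]{Lu94}. Let $\gamma_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\gamma_2=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. There is an absolute constant $c$ such that, for every prime $p$ and every vector $x$ in an orthogonal representation of $\mathrm{SL}_2(\F_p)$, the average $\bar x$ of the orbit of $x$ satisfies $\|x-\bar x\|\leq c\max_i\|\gamma_ix-x\|$.
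\item[(F3)] \emph{Gaussian quadratic forms} \citep[Example~2.12]{BLM13}. If $z$ is standard Gaussian and $B$ is symmetric, then $|z^TBz-\tr B|\leq2\|B\|_F\sqrt y+2\|B\|y$ with probability at least $1-2e^{-y}$.
\end{itemize}

\subsection{Proof of the positive results of Section~\ref{s3}}

\begin{proof}[Proof of Theorem~\ref{round}]
We may assume $h(W)>0$, since otherwise the zero matrix will do. Write $W=\binom UV\binom UV^T$ with $k=\rank W\leq2M$ columns. Feasibility means that $U$ and $V$ are contractions with $\|U\|_F^2\leq r$ and $\|V\|_F^2\leq r$. Let
$$E_U=\ker(I-U^TU),\qquad E_V=\ker(I-V^TV),$$
and let $a,b\leq r$ be the dimensions of these subspaces of $\R^k$. They are the multiplicities of the eigenvalue $1$ in $W_1$ and $W_2$.

\emph{Step 1: reduction to $k\leq a+b+1$.} This step adapts the perturbation argument of \citet{Ba95} and \citet{Pa98}. Suppose $k\geq a+b+2$, and take a plane orthogonal to $E_U+E_V$. The symmetric matrices supported on it form a space of dimension three. So one of them, $B\neq0$, satisfies
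$$\langle B,U^TU\rangle=\langle B,V^TV\rangle=0.$$
Since $U^TU+V^TV\succ0$, the matrix $B$ has eigenvalues of both signs. Put $U_t=U(I+tB)^{1/2}$ and $V_t=V(I+tB)^{1/2}$. Their Frobenius norms do not depend on $t$, and $h(U_t,V_t)$ is affine in $t$. Choose the sign of $B$ so that it is non-decreasing.

The matrix $U_t^TU_t$ is the identity on $E_U$ and preserves $E_U^\perp$, where its norm is less than one at $t=0$. The same holds for $V_t$. Increase $t$ until $I+tB$ becomes singular or one of these two restricted norms reaches one. This value of $t$ is the first at which one of three affine matrix inequalities gains a null direction, so it is given by eigenvalue computations. The new point is feasible. Its $k$ has not increased, its $a$ and $b$ have not decreased, and one of the three has changed. After at most $2M$ repetitions, $k\leq a+b+1$.

\emph{Step 2: selection of directions.} If $b=r$, the bound $\|V\|_F^2\leq r$ forces $\rank V=r$, and $Q=Q'=UV^T$ works. So assume $b\leq r-1$, which gives $k-a\leq r$.

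Multiply $U$ and $V$ on the right by the same orthogonal matrix, so that the columns of $U$ are orthogonal. Delete the indices at which the column of $U$ vanishes; this does not decrease $h$. The columns of $U$ are now $\alpha_iu_i$, with orthonormal $u_i$ and $0<\alpha_i\leq1$. Let $v_i$ be the columns of $V$, and put $\beta_i=2u_i^TCv_i-v_i^TGv_i$. As $G\succeq0$,
\begin{equation}\label{weights}
h(U,V)=\sum_i\left(2\alpha_iu_i^TCv_i-v_i^TGv_i\right)\leq\sum_i\alpha_i\beta_i.
\end{equation}
At most $k-a\leq r$ of the $\alpha_i$ differ from $1$. For those we use $\alpha\leq\alpha^2+1/4$, and obtain
$$\sum_i\alpha_i\leq\|U\|_F^2+\frac r4\leq\frac{5r}4.$$
If $r=1$ there is at most one index, because either $a=1$ or $k\leq1$. Then $\sum_i\alpha_i\leq1$.

For any set $\mathcal I$ of indices, $\sum_{i\in\mathcal I}u_iv_i^T$ is a contraction of rank at most $|\mathcal I|$, with gain $\sum_{i\in\mathcal I}\beta_i$. If weights in $[0,1]$ have sum at most an integer $m$, the weighted sum of the $\beta_i$ is at most the sum of the $m$ largest positive $\beta_i$ (all of them, if there are fewer). We apply this to~\eqref{weights}. The weights $\alpha_i$ with $m=\lceil5r/4\rceil$, or $m=1$ if $r=1$, give (i). The weights $4\alpha_i/5$ with $m=r$ give (ii).
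\end{proof}

For local minimizers we need an elementary inequality.

\begin{lem}\label{scalar}
For every $a\in[0,1]$ there are $\sigma>1$ and $\gamma\in[0,a]$ such that
$$b=a^2+\frac{\gamma^2}{\sigma-1}\qquad\text{and}\qquad d=\sigma(1-a^2)+\frac{(1+a-\gamma)^2}\sigma$$
satisfy $b\leq1$ and $b+d\leq5/2$.
\end{lem}

\begin{proof}
If $a\leq\sqrt3/2$, take $\sigma=2$ and $\gamma=\min(a,1/2)$. Then $b\leq1$ and
$$b+d=\tfrac52+\tfrac12(a-\gamma)(2-a-3\gamma)\leq\tfrac52.$$
Otherwise take $\sigma=3$ and $\gamma=\sqrt{1-a^2}<1/2$. Then $b=1-\gamma^2/2$ and $b+d\leq1+\frac52\gamma^2+\frac13(2-\gamma)^2$. This bound is convex in $\gamma$, and it equals $7/3$ at $0$ and $19/8$ at $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}(i)]
\emph{Step 1: optimality conditions.} Let $Q$ be a local maximizer of $g$ on $\M(1,k)$. Write $Q=UV_0^T$, where $U$ has $k$ orthonormal columns and $V_0$ is a contraction. Stack $V_0$, $(I-V_0^TV_0)^{1/2}$ and one zero row into an $(M+k+1)\times k$ matrix $V$, which has orthonormal columns. Pad $C$ and $G$ with zeros accordingly. Then $h(U,V)=g(UV_0^T)$, and the same identity holds for every pair with orthonormal columns, $V_0$ being the top block of $V$. So $(U,V)$ is a local maximizer of $h$ under the regular constraints $U^TU=V^TV=I$.

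Hence there are symmetric Lagrange multipliers $\Lambda$ and $L$ with
$$CV=U\Lambda,\qquad C^TU=GV+VL.$$
Moreover, whenever $U^T\dot U$ and $V^T\dot V$ are skew-symmetric,
\begin{equation}\label{second}
2\tr(\dot U^TC\dot V)\leq\tr(\dot V^TG\dot V)+\tr(\Lambda\dot U^T\dot U)+\tr(L\dot V^T\dot V).
\end{equation}
Taking $\dot U=0$ and $\dot V$ supported on the last row shows that $L\succeq0$. Put $\tilde G=G+VLV^T\succeq0$ and $|x|_*^2=x^T\tilde Gx$. Then
$$C^TU=\tilde GV,\qquad\Lambda=V^TGV+L=V^T\tilde GV\succeq0,\qquad g(Q)=\tr\Lambda+\tr L.$$
Let $\lambda_1\leq\lambda_2$ be the two smallest eigenvalues of $\Lambda$.

Represent any $Q^*\in\M(1,r)$ in the same way, by matrices $U^*,V^*$ with $r$ orthonormal columns $u_i\in\R^M$ and $v_i\in\R^{M+k+1}$. After a common rotation of the columns, the singular value decomposition of $U^TU^*$ gives $U^Tu_i=a_ie_i$, with $a_i\in[0,1]$ and orthonormal $e_1,\dots,e_r\in\R^k$. Since $V^TV^*$ is a contraction,
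\begin{equation}\label{competitor}
g(Q^*)\leq\tr L+\sum_{i=1}^r\left(2u_i^TCv_i-|v_i|_*^2\right).
\end{equation}
It remains to bound the sum by $\tr\Lambda$.

\emph{Step 2: one column.} Fix $i$ and drop the index. Write $u=aUe+u'$, so that $U^Tu'=0$ and $\|u'\|^2=1-a^2$. From $C^TU=\tilde GV$ we get
\begin{equation}\label{column}
2u^TCv-|v|_*^2=a^2e^T\Lambda e-|v-aVe|_*^2+2u'^TCv.
\end{equation}
Take $\sigma,\gamma,b,d$ from Lemma~\ref{scalar}, and put $x=v-(a-\gamma)Ve$ and $w=V^Tx$. Then $\|w\|\leq\|x\|\leq1+a-\gamma$. The span of two eigenvectors for $\lambda_1$ and $\lambda_2$ contains a unit vector $z\perp w$, and $z^T\Lambda z\leq\lambda_2$. We apply~\eqref{second} to
$$\dot U=\sigma u'z^T,\qquad\dot V=xz^T-Vzw^T.$$
This is allowed, because $U^T\dot U=0$ and $V^T\dot V=wz^T-zw^T$. As $z\perp w$,
$$\dot Vz=x,\qquad\dot V\dot V^T=xx^T+\|w\|^2Vzz^TV^T,\qquad\dot V^T\dot V=\|x\|^2zz^T+ww^T.$$
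Also $u'^TCx=u'^TCv$, since $u'^TCV=u'^TU\Lambda=0$. Therefore
\begin{align*}
2\sigma\,u'^TCv&\leq|x|_*^2+\|w\|^2z^TV^TGVz+\|x\|^2z^TLz+\sigma^2(1-a^2)z^T\Lambda z\\
&\leq|x|_*^2+\sigma d\lambda_2.
\end{align*}
Since $x=(v-aVe)+\gamma Ve$, the Cauchy--Schwarz inequality gives
$$\frac{|x|_*^2}\sigma\leq|v-aVe|_*^2+\frac{\gamma^2}{\sigma-1}\,e^T\Lambda e.$$
Thus~\eqref{column} is at most $b\,e^T\Lambda e+d\lambda_2$.

\emph{Step 3: summation.} The $e_i$ are orthonormal, $0\leq b_i\leq1$ and $b_i+d_i\leq5/2$. Writing $(\cdot)_+$ for the positive part, the sum in~\eqref{competitor} is at most
\begin{align*}
\sum_ib_i\,e_i^T(\Lambda-\lambda_2I)e_i+\frac{5r}2\lambda_2&\leq\tr(\Lambda-\lambda_2I)_++\frac{5r}2\lambda_2\\
&=\tr\Lambda-\lambda_1-\Big(k-1-\frac{5r}2\Big)\lambda_2\leq\tr\Lambda.
\end{align*}
Hence $g(Q^*)\leq g(Q)$.
\end{proof}

\subsection{Proof of the negative results of Section~\ref{s3}}

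\begin{proof}[Proof of Proposition~\ref{tight}]
Put $j=\lceil r/4\rceil$, $a=r-j$ and $k=\lceil5r/4\rceil-1$, so that $a\leq k\leq a+r$. In dimension $a+r$, and for large $t$, consider
$$C=\diag(t^2I_a,I_r),\qquad G=\diag(t^3I_a,t^{-1}I_r).$$
The pair $U=\diag(I_a,\sqrt{j/r}\,I_r)$, $V=\diag(t^{-1}I_a,\sqrt{1-a/(rt^2)}\,I_r)$ is feasible. It gives $h_r\geq at+2\sqrt{rj}-o(1)$ as $t\to\infty$.

Let $Q\in\M(1,k)$, and let $\Pi$ be a projector of rank $k$ with $\Pi Q=Q$. Let $P$ be the projector on the first $a$ coordinates. For $i\leq a$, the $i$th column $q_i$ of $Q$ contributes $2t^2Q_{ii}-t^3\|q_i\|^2\leq t\Pi_{ii}$ to the gain, because $Q_{ii}\leq\Pi_{ii}^{1/2}\|q_i\|$. The other columns contribute at most $2\|(I-P)\Pi\|_{S_1}$. Let $\pi_1\geq\dots\geq\pi_k$ be the eigenvalues of $\Pi P\Pi$ on the range of $\Pi$. At most $a$ of them are non-zero, so
$$g(Q)\leq\sum_{l\leq a}\left(t\pi_l+2\sqrt{1-\pi_l}\right)+2(k-a)\leq a(t+1/t)+2(k-a).$$
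Thus $h_r-g_k\geq2(a+\sqrt{rj}-k)-o(1)$. This is positive for large $t$, since
$$a+\sqrt{rj}=\frac{5r}4-\frac{(j-r/4)^2}{(\sqrt j+\sqrt{r/4})^2}\geq\frac{5r}4-\frac{9/16}{(1+1/\sqrt2)^2}>\frac{5r}4-\frac14\geq k.$$

To obtain a sample, let $(e_i)$ be the canonical basis and put $x_i=G_{ii}^{1/2}e_i$ and $y_i=\rho C_{ii}G_{ii}^{-1/2}e_i$. In dimension $2(a+r)$, concatenate the triples $(x_i,0),(0,y_i),(0,0)$. The matrices~\eqref{GC} of this sample are $\diag(G,G')$, for some $G'\succeq0$, and $\left(\begin{smallmatrix}0&0\\C&0\end{smallmatrix}\right)$. The gain of a matrix is then at most the former gain of its lower left block, so the bound on $g_k$ remains valid. The pair $\binom0U,\binom V0$ gives the same bound on $h_r$.
\end{proof}

The other negative results rest on one construction. For $C$ and $G$ close to $I$, the best gain with a given row space is nearly a quadratic function of the reflection in that space (Lemma~\ref{expand}). We choose this function so that a good reflection has a block that almost commutes with three given matrices (Lemma~\ref{reflect}). Such a block is close to a matrix of signs, which describes a cut of a graph (Lemma~\ref{rigid}). Using an expanding group to control almost commuting matrices is an idea from the theory of quantum expanders \citep{Ha08}.

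Let $\zeta>0$ be a small rational constant, depending only on $\rho$ and $\varepsilon$. \emph{In the rest of this subsection, the constants in $O(\cdot)$ are absolute.} Take a graph of maximum degree three with $\nu$ vertices and adjacency matrix $\Gamma_0$, and a prime $p\geq\max(\nu,\zeta^{-2})$. Label the vertices by distinct elements of $\F_p$. Put $N=\nu(p+1)$, and index $\R^N=\R^\nu\otimes\R^{p+1}$ by pairs $(u,x)$, with $u$ a vertex and $x\in\F_p\cup\{\infty\}$. For a matrix of any size, write $\|B\|_N=\|B\|_F/\sqrt N$. We use the following $N\times N$ matrices.
\begin{itemize}
\item $T$ and $J$ are the permutation matrices of $(u,x)\mapsto(u,x+1)$ and $(u,x)\mapsto(u,-1/x)$. Note that $J$ is symmetric.
\item $Z$ is diagonal. Its entry at $(u,x)$ is the Legendre symbol $\chi(x-u)$, and is $0$ if $x=\infty$.
\item $\Gamma=\Gamma_0\otimes I$, and $D_s=\diag(s)\otimes I$ for $s\in\{-1,1\}^\nu$.
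\end{itemize}
Each $D_s$ commutes with $T$, $J$ and $Z$, and
\begin{equation}\label{cut}
\|\Gamma D_s+D_s\Gamma\|_N^2=\mu(s).
\end{equation}

\begin{lem}\label{rigid}
Let $\zeta\leq\tau\leq1$. Let $D$ be an $N\times N$ contraction with $\|D\|_N\geq1-\tau$, and suppose that $\|[B,D]\|_N\leq\tau$ for $B=T,J,Z$. Then $\|D-D_s\|_N=O(\sqrt\tau)$ for some $s$.
\end{lem}

\begin{proof}
The group $\mathrm{SL}_2(\F_p)$ acts on $x$ by homographies, hence on $N\times N$ matrices by conjugation. The generators $\gamma_1,\gamma_2$ act through $T,J$. By (F2), the average $\bar D$ of the conjugates of $D$ satisfies $\|D-\bar D\|_N=O(\tau)$. The action on $\F_p\cup\{\infty\}$ is doubly transitive, so
$$\bar D=Y\otimes(I-\Pi)+Y'\otimes\Pi,$$
where $\Pi$ is the projector on constant vectors. Both $Y$ and $Y'$ are contractions, because $\bar D$ is one. Hence $\|\bar D-Y\otimes I\|_N\leq2/\sqrt{p+1}\leq2\zeta$. It follows that $\|D-Y\otimes I\|_N$ and $\|[Z,Y\otimes I]\|_N$ are $O(\tau)$.

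For $u\neq v$ we have $\sum_x\chi(x-u)\chi(x-v)=-1$, and so $\sum_x(\chi(x-u)-\chi(x-v))^2=2p$. If $Y_0$ is the diagonal part of $Y$, this gives
$$\|[Z,Y\otimes I]\|_F^2=2p\sum_{u\neq v}Y_{uv}^2\geq\|(Y-Y_0)\otimes I\|_F^2.$$
Thus $\|D-Y_0\otimes I\|_N=O(\tau)$, and in particular $\nu^{-1}\sum_uY_{uu}^2\geq1-O(\tau)$. Let $s_u\in\{-1,1\}$ have the sign of $Y_{uu}$. Since $(s_u-Y_{uu})^2\leq1-Y_{uu}^2$, we get $\|D_s-Y_0\otimes I\|_N^2=O(\tau)$.
\end{proof}

Now let $M=6N$. We cut $M\times M$ matrices into $N\times N$ blocks indexed by $1,2,3,-1,-2,-3$. Put
$$K=\diag(I,2I,3I,-I,-2I,-3I),\qquad H=\diag(H_+,H_-),\qquad H_\pm=\begin{pmatrix}\pm\zeta\Gamma&I&I\\I&J&T\\I&T^T&Z\end{pmatrix}.$$
Both $K$ and $H$ are symmetric, with norm at most $3$. The self-adjoint map $\cL(S)=KS+SK$ multiplies the block $S_{i,j}$ by $i+j$. By a reflection we mean a symmetric matrix $S$ with $S^2=I$. For such a matrix put
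$$\phi(S)=2\zeta^{-6}\,\|\cL(S)-\zeta^2H\|_N^2.$$

\begin{lem}\label{reflect}
\begin{itemize}
\item[(a)] For every $s$ there is a reflection $S$ of trace zero with $\phi(S)=\mu(s)+O(\zeta)$ and $\|S_{1,-1}-D_s\|_N=O(\zeta)$.
\item[(b)] For every reflection $S$ with $\phi(S)\leq13$ there is $s$ with $\phi(S)\geq\mu(s)-O(\sqrt\zeta)$ and $\|S_{1,-1}-D_s\|_N=O(\sqrt\zeta)$.
\end{itemize}
\end{lem}

\begin{proof}
For $D=\diag(D_1,D_2,D_3)$, a direct computation gives
\begin{equation}\label{blocks}
H_+D-DH_-=\begin{pmatrix}\zeta(\Gamma D_1+D_1\Gamma)&D_2-D_1&D_3-D_1\\D_1-D_2&[J,D_2]&TD_3-D_2T\\D_1-D_3&T^TD_2-D_3T^T&[Z,D_3]\end{pmatrix}.
\end{equation}

(a) Take $D_1=D_2=D_3=D_s$ and $S_0=\left(\begin{smallmatrix}0&D\\D&0\end{smallmatrix}\right)$. This is a reflection of trace zero, and $KS_0=-S_0K$. Put $H'=(H+S_0HS_0)/2$. By~\eqref{cut} and~\eqref{blocks},
$$\|H-H'\|_N^2=\tfrac14\|[H,S_0]\|_N^2=\tfrac12\zeta^2\mu(s).$$
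The matrix $H'$ is supported on the blocks $(i,j)$ with $ij>0$, on which $\cL$ is invertible. Let $E$ be the solution of $\cL(E)=H'$ with that support. It is symmetric and $\|E\|=O(1)$. The matrix $S_0ES_0$ has the same support, and $\cL(S_0ES_0)=-S_0H'S_0=-H'$. Hence $S_0ES_0=-E$, so that $(S_0+tE)^2=I+t^2E^2$ for all $t$.

In particular $S_0+tE$ is always invertible and has the signature of $S_0$. Therefore
$$S=(S_0+\zeta^2E)(I+\zeta^4E^2)^{-1/2}$$
is a reflection of trace zero, and $\|S-S_0-\zeta^2E\|=O(\zeta^4)$. Consequently $\cL(S)-\zeta^2H=\zeta^2(H'-H)+O(\zeta^4)$ in operator norm, which gives (a).

(b) Since $S^2=I$, the matrix $\cL(S)$ commutes with $S$. Hence
$$\zeta^2\|[H,S]\|_N=\|[\cL(S)-\zeta^2H,S]\|_N\leq2\|\cL(S)-\zeta^2H\|_N=\zeta^3\sqrt{2\phi(S)}.$$
Let $B$ be the upper right $3N\times3N$ corner of $S$. The two off-diagonal corners of $[H,S]$ are $H_+B-BH_-$ and minus its transpose. So $\|H_+B-BH_-\|_N\leq\zeta\sqrt{\phi(S)}$.

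Next, $\|\cL(S)\|_N=O(\zeta^2)$, so the blocks $S_{i,j}$ with $i+j\neq0$ have total norm $O(\zeta^2)$. Put $D_i=S_{i,-i}$ for $i=1,2,3$. These are contractions, and $\|D_1\|_N\geq1-O(\zeta^2)$ because the rows of $S$ are unit vectors. Moreover
$$\|H_+D-DH_-\|_N\leq\zeta\sqrt{\phi(S)}+O(\zeta^2).$$
By~\eqref{blocks}, $D_2$ and $D_3$ are within $O(\zeta)$ of $D_1$, and so the commutators of $D_1$ with $T,J,Z$ are $O(\zeta)$. Lemma~\ref{rigid} gives $s$ with $\|D_1-D_s\|_N=O(\sqrt\zeta)$. The upper left block of~\eqref{blocks}, together with~\eqref{cut}, now gives $\sqrt{\mu(s)}\leq\sqrt{\phi(S)}+O(\sqrt\zeta)$.
\end{proof}

We now define the least squares problem. With $\theta=\zeta^7$, put
\begin{equation}\label{instance}
C=I+\theta K,\qquad G=(1-10\theta)I+2\theta K-\tfrac12\theta^2\zeta^2\cL(H).
\end{equation}
For a projector $P$ of rank $3N$, let $\psi(P)$ be the maximum of $g$ over the contractions $Q$ with $Q=QP$. Then $g_{3N}=\max_P\psi(P)$.

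\begin{lem}\label{expand}
The maximum $\psi(P)$ is attained at a matrix of rank $3N$. With $\omega=\zeta^{20}/16$,
$$\psi(P)=\psi_0-\omega N\left(\phi(2P-I)+O(\zeta)\right),$$
where the rational number $\psi_0$ does not depend on $P$ and is computable in polynomial time.
\end{lem}

\begin{proof}
Write $P=VV^T$ with $V^TV=I$. Let $CV=UF$ be the polar decomposition, so $F=(V^TC^2V)^{1/2}$. For small $\zeta$ we have $F\succeq(1-3\theta)I\succeq V^TGV\succ0$. For any $M\times3N$ contraction $B$, the inequality $2\tr(B^TUF)\leq\tr F+\tr(B^TBF)$ gives
$$g(BV^T)\leq\tr F+\tr\left(B^TB(F-V^TGV)\right)\leq2\tr F-\langle G,P\rangle,$$
with equality at $B=U$. So $\psi(P)=2\tr F-\langle G,P\rangle$, attained at $UV^T$.

We have $F^2=I+2\theta V^TKV+\theta^2V^TK^2V$. Applying $2\sqrt{1+x}=2+x-x^2/4+O(|x|^3)$ to the eigenvalues of $F^2-I$,
$$2\tr F=6N+2\theta\langle K,P\rangle+\theta^2\|(I-P)KP\|_F^2+O(\theta^3N).$$
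Therefore $\psi(P)=3N(1+10\theta)+\theta^2f(P)+O(\theta^3N)$, where
$$f(P)=\|(I-P)KP\|_F^2+\tfrac12\zeta^2\langle\cL(H),P\rangle.$$
On the other hand, $S=2P-I$ satisfies $\cL(S)=2PKP-2(I-P)K(I-P)$. Expanding the square,
$$\|\cL(S)-\zeta^2H\|_F^2=c_0-8f(P),\qquad c_0=4\|K\|_F^2+2\zeta^2\tr\cL(H)+\zeta^4\|H\|_F^2.$$
The left side equals $N\zeta^6\phi(S)/2$. The claim follows with $\psi_0=3N(1+10\theta)+\theta^2c_0/8$, since $\theta^3=16\omega\zeta$.
\end{proof}

\begin{lem}\label{sample}
For small $\zeta$, one can construct in polynomial time a rational sample whose matrices~\eqref{GC} are exactly~\eqref{instance}. It satisfies~\eqref{near}, and $(n-1)R_n(\rho Q)=\tr G-\rho^2g(Q)$.
\end{lem}

\begin{proof}
A rational positive definite matrix can be written in polynomial time as a sum of matrices $xx^T$ with $x$ rational. Indeed, Gaussian elimination writes it as a positive rational combination of such matrices. Each coefficient $a/b=ab/b^2$ is a sum of polynomially many rational squares, because every power of two in the binary expansion of $ab$ is a square or twice a square.

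Fix an integer $\ell\geq1$ with $\rho(\ell+1)/\ell<1$. Since $C$ and $G$ are $I+O(\theta)$, we can write
$$\frac\rho\ell\,C=\sum_ix_ix_i^T,\qquad G-\frac{\rho(\ell+1)}\ell\,C=\sum_jy_jy_j^T.$$
Start the sample with $0$. For each $i$, append $\ell+1$ copies of $x_i$ followed by $0$. For each $j$, append $y_j$ followed by $0$. Then $\sum_tX_tX_{t-1}^T=\rho C$, and both $\sum_tX_{t-1}X_{t-1}^T$ and $\sum_tX_tX_t^T$ equal $G$. Finally $\hat A_{\rm LS}=\rho CG^{-1}=\rho I+O(\theta)$.
\end{proof}

We also record a Lipschitz bound. Since $\|C\|,\|G\|\leq2$, any $Q,Q'$ of norm at most $2$ satisfy
\begin{equation}\label{lip}
|g(Q)-g(Q')|=|\langle2C-(Q+Q')G,Q-Q'\rangle|\leq12\,\|Q-Q'\|_{S_1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{hard}]
Given a graph as in (F1), take the least admissible prime $p$, the sample of Lemma~\ref{sample}, and $r=3N$. By Lemmas~\ref{reflect} and~\ref{expand},
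\begin{align*}
\min\mu\leq\mu_0&\ \Longrightarrow\ g_r\geq\psi_0-\omega N(\mu_0+O(\zeta)),\\
\min\mu\geq\mu_1&\ \Longrightarrow\ g_r\leq\psi_0-\omega N(\mu_1-O(\sqrt\zeta)).
\end{align*}
In the second line, reflections with $\phi>13$ cause no difficulty, since $\mu_1\leq12$. For small $\zeta$ the two bounds are separated by at least $\omega N(\mu_1-\mu_0)/2$.

Let $\delta\leq1$ and $Q\in\M(1+\delta,(1+\delta)r)$. Keep its $r$ largest singular values and divide by $1+\delta$. This gives $Q'\in\M(1,r)$ with $\|Q-Q'\|_{S_1}\leq3\delta r$, so $g(Q)\leq g_r+O(\delta N)$ by~\eqref{lip}. If moreover $R_n(\rho Q)\leq(1+\delta)R_n(\hat A_r)$, then Lemma~\ref{sample} gives
$$g(Q)\geq g_r-\delta\rho^{-2}\tr G=g_r-O(\delta\rho^{-2}N).$$
So a solution of the task determines $g_r$ up to $O(\delta\rho^{-2}N)$. For a small enough constant $\delta$, this distinguishes the two cases of (F1).
\end{proof}

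\begin{proof}[Proof of Corollary~\ref{learn}]
With $C,G$ as in~\eqref{instance}, take $A=\rho CG^{-1}$ and Gaussian noise with covariance
$$G-AGA^T=(1-\rho^2)I+O(\theta)\succ0.$$
The stationary covariance is $G$, the process belongs to the stated class, and $R(\rho Q)=\tr G-\rho^2g(Q)$. The algorithm reads polynomially many bits of a Gaussian vector whose covariance is rational and well conditioned. These bits can be simulated in polynomial time up to total variation distance $1/10$.

Run the algorithm with $r=3N$ on the simulated data. Accept if its output $\rho Q$ lies in the enlarged class and $g(Q)$ exceeds the midpoint of the two bounds in the previous proof. By the estimates in that proof, we never accept if $\min\mu\geq\mu_1$, and we accept with probability more than $1/2$ if $\min\mu\leq\mu_0$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{local}(ii)]
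Take the graph with two vertices and one edge, a large prime $p$, and $k=3N$. Then $\mu(1,1)=4$ and $\mu(1,-1)=0$. Also $\|D_s-I\|_N\geq\sqrt2$ for $s\neq(1,1)$.

Consider the compact set of projectors $P$ of rank $k$ such that $S=2P-I$ satisfies $\|S_{1,-1}-I\|_N\leq1$. By Lemma~\ref{reflect}(a), it contains a point with $\phi\leq4+O(\zeta)$. Let $P_0$ maximize $\psi$ on this set. By Lemma~\ref{expand}, $\phi(2P_0-I)\leq4+O(\zeta)$ as well. Lemma~\ref{reflect}(b) applies, and the vector it provides must be $s=(1,1)$. Hence $P_0$ satisfies the constraint strictly, and $\phi(2P_0-I)\geq4-O(\sqrt\zeta)$. In particular $P_0$ is a local maximizer of $\psi$ among all projectors of rank $k$.

Let $Q_0$ have rank $k$ and attain $\psi(P_0)$. Any $Q\in\M(1,k)$ close to $Q_0$ has rank $k$, and the projector $P$ on its row space is close to $P_0$. So $g(Q)\leq\psi(P)\leq g(Q_0)$, and $Q_0$ is a local maximizer of $g$.

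Lemma~\ref{reflect}(a) with $s=(1,-1)$ gives $g_k\geq g(Q_0)+3\omega N=g(Q_0)+\omega k$. Put $r=\lfloor k/(1+\delta)\rfloor$. Deleting $k-r$ singular values and using~\eqref{lip}, we get $g_r\geq g_k-12(\delta k+1)$. For $\delta=\omega/24$ and large $p$, this exceeds $g(Q_0)$. The sample is given by Lemma~\ref{sample}.
\end{proof}

\subsection{Proof of the theorem of Section~\ref{s4}}

\begin{proof}[Proof of Theorem~\ref{oracle}]
For unit vectors $u,v$, each of $u^TGv$ and $\rho\,u^TCv$ is a quadratic form in the stacked sample, with a matrix of operator norm at most $1$ and Frobenius norm at most $\sqrt{n-1}$. By Assumption~\ref{gauss}, it equals $z^TBz$ with $z$ standard Gaussian, $\|B\|\leq\mathcal V$ and $\|B\|_F\leq\mathcal V\sqrt{n-1}$.

Apply (F3) to all pairs $(u,v)$ in a $1/4$-net of the sphere with at most $9^M$ points. The operator norm of a matrix is at most twice the maximum of its bilinear form over such pairs. So, with probability at least $1-4\cdot81^Me^{-y}\geq1-\eta$,
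$$\|G-\E G\|\leq(n-1)\Delta_n,\qquad\rho\|C-\E C\|\leq(n-1)\Delta_n.$$
Put $c_n=R(0)-R_n(0)$. On this event, every contraction $Q$ satisfies
$$|R(Q)-R_n(Q)-c_n|\leq\Delta_n\left(2\|Q\|_{S_1}+\|Q\|_F^2\right)\leq3\Delta_n\rank(Q).$$
Since $\rank(\tilde A_r)\leq2r$, we get $R(\tilde A_r)\leq c_n+R_n(\tilde A_r)+6r\Delta_n$ for every $r$. By the definition of $\tilde r$, the same right side bounds $R(\tilde A)$. Finally, by~\eqref{dom}, any $Q\in\M(\rho,r)$ satisfies
$$c_n+R_n(\tilde A_r)\leq c_n+R_n(Q)\leq R(Q)+3r\Delta_n.$$
Combining the two bounds gives the result.
\end{proof}

\end{document}
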